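\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}

\begin{document}
\title[Universal consistency of entropy weights]{Universal consistency of the maximum entropy Nadaraya-Watson estimator and the exact role of heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Nadaraya-Watson estimator with maximum entropy weights estimates the forecast distribution of a mixing time series consistently, whatever the joint law of the scalar covariate and the response. With empirical likelihood weights this is false. The conditional mean of the entropy estimator is universally consistent if and only if the response has all exponential moments. This follows from an exact moment criterion for a general family of weights. We also show that entropy weights can fail at almost every fixed point and that their worst case risk is logarithmic. Bounded weights need only a finite mean and nearly attain the minimax rate.
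\end{abstract}
\maketitle

\section{Introduction}
A forecast has to be issued at whatever value the series has just taken. The stationary law may have atoms, gaps or heavy tails, and the dynamics may be discontinuous. It is therefore useful to know which forecasting methods work for every distribution. Following Stone (1977), such methods are called universally consistent.

The Nadaraya-Watson estimator has this property (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). Devroye (1981) showed that it also converges at almost every fixed point, and Irle (1997) studied mixing data. Reproducing linear functions exactly reduces the bias, but can give large weights to a few observations. To obtain universal consistency, Stone (1977) trimmed the local linear weights and Kohler (2002) bounded the coefficients of the local polynomial. Gupta et al. (2006) used entropy to regularize nearest neighbour weights, with linear reproduction as a penalty rather than a constraint.

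The weighted Nadaraya-Watson estimator of Hall and Presnell (1999) and Hall et al. (1999) reproduces linear functions with nonnegative weights, usually chosen by empirical likelihood. Cai (2001, 2002) developed its theory for time series, and Lee et al. (2024) used it for conformal prediction. For series with heavy tails, Mathew, Hareesh and Kattumannil (2024) proposed to choose the weights by maximum entropy. The limit law they state for the distribution estimator is the same as for empirical likelihood. This theory assumes a positive design density and a smooth conditional distribution. It leaves two questions open: is anything gained by using entropy, and which tails can the entropy weights tolerate?

We answer both by removing these assumptions. Entropy weights give universally consistent distributions, quantiles and prediction intervals, with no tail condition, and empirical likelihood weights do not. For the conditional mean, weights generated by a tilting function $\psi$ are universally consistent exactly when the response $Z$ satisfies
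\[
E\{|Z|\,\psi(a|Z|)\}<\infty\quad\text{for every }a>0.
\]
Entropy corresponds to $\psi(t)=e^t$, so every heavy tailed law is excluded. To our knowledge these are the first distribution-free results for this class of estimators. Our counterexamples use the tendency of tilted weights to concentrate on extreme observations. For empirical likelihood under a misspecified constraint, this was described by Schennach (2007) and Ghosh and Chaudhuri (2019).

Section 2 defines the estimators and Section 3 states the results. Section 4 illustrates them by an exact calculation. The proofs are in the Appendix.

\section{Weighted Nadaraya-Watson estimator}
Let $X_i=(Y_i,Z_i)$ be a strictly stationary process in $\mathbb R^2$, each term distributed as $X=(Y,Z)$. Write $\mu$ for the law of $Y$, $F(z|y)=P(Z\le z\mid Y=y)$ and, when $E|Z|<\infty$, $m(y)=E(Z\mid Y=y)$. For a kernel $K$, a bandwidth $h$ and a point $y$, put
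\[
u_i=(Y_i-y)/h,\qquad K_i=K(u_i),\qquad g_i=u_iK_i,\qquad 1\le i\le n.
\]
The entropy weights maximize $-\sum p_i\log p_i$ over probability vectors with $\sum p_ig_i=0$. They are proportional to $e^{\lambda g_i}$ for a multiplier $\lambda$.

As in calibration (Deville and S\"arndal, 1992) and generalized empirical likelihood (Newey and Smith, 2004), we allow other functions in place of the exponential. A \emph{tilting function} is a continuous nondecreasing map $\psi:\mathbb R\to[0,\infty]$ with
\[
\psi(0)=1,\qquad \kappa:=\sup_{t>0}t\,\psi(-t)<\infty .
\]
If the $g_i$ take both signs, define $r_i$ by
\begin{equation}\label{con}
r_i=\psi(\lambda g_i),\qquad \sum_{i=1}^n g_i\,\psi(\lambda g_i)=0 .
\end{equation}
The sum is continuous in $\lambda$ as an extended real function and changes sign, so a root exists. Each term is nondecreasing in $\lambda$, so all roots give the same $r_i$. If the $g_i$ do not take both signs, put $r_i=I(g_i=0)$, which agrees with maximum entropy whenever the constraint is feasible. The estimators are
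\[
\widehat F(z|y)=\sum_{i=1}^n w_iI(Z_i\le z),\qquad \widehat m(y)=\sum_{i=1}^n w_iZ_i,\qquad w_i=\frac{r_iK_i}{\sum_j r_jK_j},
\]
with $w_i=1/n$ if the denominator is zero. Table 1 lists four choices of $\psi$. The Cressie-Read weights minimize $\sum p_i^{1+\theta}$. The logistic weights maximize the sum of the binary entropies of the $r_i/2$.

\begin{table}[h]\small
\caption{Tilting functions. The last column follows from Theorem \ref{t2}.}
\begin{tabular}{|l|l|l|}\hline
Weights & $\psi(t)$ & $\widehat m$ is universally consistent\\ \hline
Empirical likelihood & $1/(1-t)$ for $t<1$, else $\infty$ & for no nondegenerate $Z$\\ \hline
Maximum entropy & $e^t$ & iff $Ee^{a|Z|}<\infty$ for all $a$\\ \hline
Cressie-Read, $\theta>0$ & $(1+\theta t)_+^{1/\theta}$ & iff $E|Z|^{1+1/\theta}<\infty$\\ \hline
Logistic & $2/(1+e^{-t})$ & whenever $E|Z|<\infty$\\ \hline
\end{tabular}
\end{table}

\subsection{Conditional quantile estimators}
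For $0<\tau<1$, let $q_\tau(y)=\inf\{z:F(z|y)\ge\tau\}$, and define $\widehat q_\tau(y)$ from $\widehat F$ in the same way. Fix $l\ge1$ and put $(Y^*,Z^*)=X_{n+l}$. The prediction interval for $Z^*$ is
\[
\widehat\Pi=[\widehat q_{\alpha/2}(Y^*),\ \widehat q_{1-\alpha/2}(Y^*)].
\]
To forecast a series $S_t$ by $l$ steps, take $X_i=(S_i,S_{i+l})$. Then $Y^*$ is the last observed value, and it is in general dependent on the sample.

\section{Asymptotic Properties}
Let $\beta(j)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ and the product of their laws. We use three conditions.

\smallskip
\noindent A1. $K$ is a Borel function, continuous at $0$ and zero outside $[-1,1]$, with $0\le K\le K(0)=1$.

\noindent A2. $\sum_{j\ge1}\beta(j)<\infty$.

\noindent A3. $h=h_n\to0$ and $nh\to\infty$.

\smallskip
\noindent The estimators do not change when $K$ is multiplied by a constant. Nothing is assumed about the law of $(Y,Z)$.

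\begin{theorem}\label{t1}
Assume A1--A3, and let $\psi$ be finite everywhere, as it is for maximum entropy.
\begin{enumerate}
\item[(a)] The L\'evy distance between $\widehat F(\cdot|Y^*)$ and $F(\cdot|Y^*)$ tends to zero in probability.
\item[(b)] If $F(\cdot|y)$ has a unique $\tau$-th quantile for $\mu$-almost all $y$, then $\widehat q_\tau(Y^*)-q_\tau(Y^*)\stackrel{P}{\to}0$.
\item[(c)] If $F(\cdot|y)$ is continuous for $\mu$-almost all $y$, then
\[
\sup_z|\widehat F(z|Y^*)-F(z|Y^*)|\stackrel{P}{\to}0\quad\text{and}\quad P(Z^*\in\widehat\Pi\mid Y^*)\stackrel{P}{\to}1-\alpha .
\]
\end{enumerate}
\end{theorem}

The covariate has to be scalar for such a result. If the $Y_i$ are independent and uniform on a circle, then $Y^*$ lies outside the convex hull of the sample, and no nonnegative weights reproduce linear functions there.

For the mean the tails do matter. The next criterion is exact for each response law, kernel and bandwidth sequence.

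\begin{theorem}\label{t2}
Assume A1 and A3. Let $\psi$ be any tilting function and $G$ a nondegenerate law with finite mean. Consider the condition
\begin{equation}\label{crit}
\int|z|\,\psi(a|z|)\,dG(z)<\infty\quad\text{for every }a>0 .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{crit} holds, then $\widehat m(Y^*)-m(Y^*)\stackrel{P}{\to}0$ for every process that satisfies A2 and has $Z\sim G$.
\item[(b)] If \eqref{crit} fails, there are $c>0$ and an i.i.d.\ process, with $Y$ bounded and $Z\sim G$, such that
\[
\limsup_{n\to\infty}P\{|\widehat m(Y^*)-m(Y^*)|>c\}\ge1/4 .
\]
If $\psi$ is finite and the integral diverges at $a=a_0$, one can take $c=1/(10a_0)$.
\end{enumerate}
\end{theorem}

If $\psi$ takes the value $\infty$, then \eqref{crit} fails for a Bernoulli law, for which $\widehat m(y)=1-\widehat F(0|y)$. Hence \emph{finiteness of $\psi$ is necessary in Theorem \ref{t1}}, and the estimator of Hall et al. (1999) is not universally consistent.

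For entropy weights, normal responses satisfy \eqref{crit} and Laplace responses do not. For Student, Pareto or lognormal responses with finite mean, the error $c$ can be prescribed arbitrarily large. Since $\chi^2_1$ violates \eqref{crit}, the conditional second moment can be inconsistent even for a normal response.

The limit theorems cited in Section 1 concern a fixed point $y$. In view of Devroye (1981), one might expect Theorem \ref{t1} to hold at almost every fixed point too. It does not.

\begin{theorem}\label{t3}
Assume A1 and A3, and let $\psi(t)=e^t$. There is an i.i.d.\ process, with $Z\in\{0,1\}$ a function of $Y$, such that for $\mu$-almost every $y$
\[
\limsup_{n\to\infty}P\{|\widehat F(0|y)-F(0|y)|>1/4\}=1 .
\]
\end{theorem}

The designs in Theorems \ref{t2}(b) and \ref{t3} have a singular continuous part, so they do not conflict with results for a fixed smooth density. The same mechanism also determines the uniform rate. Fix $z$ and let
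\[
\mathcal R_n=\sup E\{\widehat F(z|Y^*)-F(z|Y^*)\}^2 .
\]
The supremum is over i.i.d.\ processes with $Y\in[0,1]$ for which $y\mapsto F(z|y)$ has a second derivative on $[0,1]$ bounded in absolute value by one.

\begin{theorem}\label{t4}
Assume A1 and A3. There are $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] If $\psi(t)=e^t$ and $K$ is continuous on $\mathbb R$, then
\[
\frac{c}{\log(nh)}\le\mathcal R_n\le C\Big\{h^4+\frac1{\log(nh)}\Big\}.
\]
The lower bound remains true if $Y$ is required to have a smooth density.
\item[(b)] If $\psi$ is bounded, then $\mathcal R_n\le C\{h^4+\log(nh)/(nh)\}$.
\end{enumerate}
\end{theorem}

With $h=n^{-\delta}$, $0<\delta<1$, the worst case risk of the entropy weights is thus of exact order $1/\log n$, and no bandwidth satisfying A3 improves on it. Logistic weights with $h=(\log n/n)^{1/5}$ have risk $O\{(\log n/n)^{4/5}\}$ uniformly over all designs. This is within a logarithmic factor of the minimax rate $n^{-4/5}$ for the uniform design (Stone, 1982).

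\section{Numerical illustration}
The weights can be computed exactly in a simple configuration, so no simulation is used. Take the uniform kernel. Suppose that the window contains $n_0$ observations at $u=0$, $n_1$ at $u=\gamma$ and a single one at $u=-L\gamma$. By \eqref{con}, the isolated observation has weight $r/\{(L+1)r+n_0\}$. Here $r=(n_1+1)/(L+1)$ for empirical likelihood, $r=(n_1/L)^{L/(L+1)}$ for entropy, and $r<2$ for logistic weights.

\begin{table}[h]\small
\caption{Weight of the isolated observation when $n_1=10^4$.}
\begin{tabular}{|r|r|c|c|c|}\hline
$L$ & $n_0$ & Empirical likelihood & Entropy & Logistic\\ \hline
1 & $10^4$ & 0.250 & 0.010 & $<0.0002$\\ \hline
9 & $10^4$ & 0.050 & 0.036 & $<0.0002$\\ \hline
1 & $10^2$ & 0.495 & 0.333 & $<0.02$\\ \hline
\end{tabular}
\end{table}

In the first row of Table 2, empirical likelihood gives a quarter of the weight to one observation among $20001$. In the second row $L$ is close to $\log n_1$, and the entropy weight is of order $1/\log n_1$. Such a weight vanishes in the limit, but a response of size $\log n_1$ is enough to move the mean. The third row is the configuration behind Theorem \ref{t3}.

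\section*{Appendix}
Fix $b\in(0,1)$ with $K\ge1/2$ on $[-b,b]$. For a given $y$, let $W=\{i\le n:|u_i|\le1\}$, $N=\#W$ and
\[
D=\min\big(\#\{i:u_i\in[-b,0]\},\ \#\{i:u_i\in[0,b]\}\big).
\]
Put $t_i=\lambda g_i$ if the $g_i$ take both signs, and $t_i=0$ otherwise. In both cases $r_i\le\psi(t_i)$. The letter $C$ denotes constants depending only on $K$ and $\psi$. We need three lemmas. The first replaces the domination condition in Stone's (1977) theorem.

\begin{Lemma}\label{l1}
Suppose that $D\ge1$. Then $\sum r_iK_i\ge D/2$ and $\sum r_it_i^+\le\kappa N$. Moreover, for all $a>0$ and $\xi_i\ge0$,
\[
\sum_{i:\,t_i>a}r_i\le\frac{\kappa N}a,\qquad
\sum_i w_i\xi_i\le\frac2D\Big\{\frac{\kappa N}a+\sum_{i\in W}\xi_i\psi(a\xi_i)\Big\}.
\]
\end{Lemma}
\begin{proof}
If both signs occur, then $\lambda g_i\ge0$, and hence $r_i\ge1$, throughout one of $[-b,0]$ and $[0,b]$. If, say, all $g_i\ge0$, then every $u_i\in[-b,0]$ has $g_i=0$ and $r_i=1$. This proves the first bound. The second is trivial when all $t_i=0$. Otherwise, multiplying \eqref{con} by $\lambda$ gives
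\[
\sum r_it_i^+=\sum_{t_i<0}|t_i|\psi(-|t_i|)\le\kappa N .
\]
The third bound follows from the second. For the last, either $t_i\le a\xi_i$, so that $r_i\xi_i\le\xi_i\psi(a\xi_i)$, or else $r_i\xi_i\le r_it_i^+/a$.
\end{proof}

\begin{Lemma}\label{l2}
For any probability measure $\mu$ on $\mathbb R$, let $Q(y)=\min\{\mu[y-bh,y],\mu[y,y+bh]\}$. For every interval $J$ of length $bh$, every finite measure $\nu$, and all $t\ge0$ and $s>0$,
\[
\mu\{y\in J:Q(y)\le t\}\le2t,\qquad \mu\{y:\nu[y-h,y+h]\ge sQ(y)\}\le C\nu(\mathbb R)/s .
\]
\end{Lemma}
\begin{proof}
If $y\in J$ and $Q(y)\le t$, then $J\cap(-\infty,y]$ or $J\cap[y,\infty)$ has mass at most $t$. The points of the first kind form an initial segment of $J$ of mass at most $t$, and the second kind is symmetric. Now partition $\mathbb R$ into such intervals, and let $J^*$ be the closed $h$-neighbourhood of $J$. The second set meets $J$ in mass at most $2\nu(J^*)/s$. No point belongs to more than $2/b+2$ of the $J^*$.
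\end{proof}

\begin{Lemma}\label{l3}
Assume A1--A3, take $y=Y^*$ and put $V=nQ(Y^*)$.
\begin{enumerate}
\item[(a)] $V\to\infty$ in probability and $P(D\ge V/2)\to1$.
\item[(b)] For integrable $\xi\ge0$ and $s>0$, $\limsup_nP\{\sum_{i\in W}\xi(X_i)>sV\}\le CE\xi(X)/s$. In particular $N=O_p(V)$.
\item[(c)] If $e$ is bounded and $E\{e(X)\mid Y\}=0$, then
\[
\Delta:=\sup_H\Big|\sum_ie(X_i)K_iI(g_i\in H)\Big|=o_p(V),
\]
where $H$ ranges over all half-lines, $\emptyset$ and $\mathbb R$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By Lemma \ref{l2}, for all $t,T>0$,
\[
P(V\le t)\le P(|Y|>T)+\Big(\frac{2T}{bh}+2\Big)\frac{2t}n .
\]
So $V\to\infty$, and there are integers $k=k_n\to\infty$ with $k=o_p(V)$. Since $V\le n$, also $k=o(n)$. Deleting the last $k$ observations changes $D$, $\Delta$ and the sum in (b) by $O_p(k)$. The law of $((X_i)_{i\le n-k},Y^*)$ is within $\beta(k)\to0$ of the product law. We may therefore let all sums run over $i\le n-k$ and treat $Y^*$ as independent of them.

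Part (b) now follows by applying Lemma \ref{l2} to $\nu=n^{-1}\sum\xi(X_i)\delta_{Y_i}$ and taking expectations.

For the rest we use a variance bound of the type given by Viennet (1997). Let $b_j(x)$ be the total variation distance between the law of $X_j$ given $X_0=x$ and the law of $X$. Then $Eb_j(X)\le\beta(j)$, so
\[
\nu(A)=E\Big[\Big\{1+4\sum_{j\ge1}b_j(X)\Big\}I(Y\in A)\Big]
\]
is a finite measure with $\nu\ge\mu$. If $|f(X)|\le I(|Y-y|\le h)$, then $|\mathrm{Cov}\{f(X_0),f(X_j)\}|\le2E\{|f(X)|b_j(X)\}$. Hence
\begin{equation}\label{var}
\mathrm{Var}\sum_if(X_i)\le\sigma^2(y):=n\,\nu[y-h,y+h].
\end{equation}
By Lemma \ref{l2}, $\sigma^2(Y^*)=O_p(V)$. Given $Y^*$, each of the two counts defining $D$ has mean at least $(1-k/n)V$. Chebyshev's inequality completes the proof of (a).

For (c), suppose that $|e|\le1$, and fix $y$ and an integer $L\ge 2$. Consider the measure $A\mapsto P(g_1\in A,|u_1|\le1)$, whose total mass is at most $\sigma^2(y)/n$. Its quantiles split $\mathbb R$ into at most $L$ single points and at most $L$ open intervals, each interval having mass at most $\sigma^2(y)/(nL)$. A half-line is a union of these pieces together with part of one open interval. The sum over a whole piece has mean zero. The sum over part of an interval is bounded by the number of $i\in W$ with $g_i$ in that interval. Applying \eqref{var} to these sums and counts gives
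\[
E(\Delta\mid Y^*=y)\le3L\sigma(y)+\sigma^2(y)/L .
\]
Divide by $V$, and let $n\to\infty$ and then $L\to\infty$. The conditional Markov inequality gives (c).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}}:
Lemmas \ref{l1} and \ref{l3} imply that, for every Borel $\xi\ge0$ and all $a,\varepsilon>0$,
\begin{equation}\label{stone}
\limsup_nP\Big\{\sum_iw_i\xi(X_i)>\varepsilon\Big\}\le\frac C\varepsilon\Big[\frac1a+E\{\xi(X)\psi(a\xi(X))\}\Big].
\end{equation}
Let $\phi$ be Borel with $|\phi|\le1$, and put $m_\phi(y)=E\{\phi(Z)\mid Y=y\}$. We first show that
\begin{equation}\label{bdd}
\sum_iw_i\phi(Z_i)-m_\phi(Y^*)\stackrel{P}{\to}0 .
\end{equation}
We work on the event $D\ge V/2>0$, whose probability tends to one.

Put $e(X)=\phi(Z)-m_\phi(Y)$. For $a>0$ write
\[
r_i=\int_0^{\psi(a)}I(r_i>v)\,dv+\{r_i-\psi(a)\}^+ .
\]
Whatever the value of $\lambda$, the set $\{i:r_i>v\}$ equals $\{i:g_i\in H\}$ for some $H$ as in Lemma \ref{l3}(c). This also holds when the $g_i$ do not take both signs. The last term vanishes unless $t_i>a$. Thus Lemma \ref{l1} gives
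\[
\Big|\sum_iw_ie(X_i)\Big|\le\frac4V\Big\{\psi(a)\Delta+\frac{2\kappa N}a\Big\}.
\]
Since $\Delta=o_p(V)$, $N=O_p(V)$ and $a$ is arbitrary, the left side tends to zero in probability.

Next choose uniformly continuous $f_j$, with $|f_j|\le1$, that converge to $m_\phi$ in $L^1(\mu)$. With $\xi_j=|f_j-m_\phi|$,
\[
\Big|\sum_iw_im_\phi(Y_i)-m_\phi(Y^*)\Big|\le\sum_iw_i\xi_j(Y_i)+\sup_{|x-x'|\le h}|f_j(x)-f_j(x')|+\xi_j(Y^*).
\]
We have $E\{\xi_j\psi(a\xi_j)\}\le\psi(2a)E\xi_j$. Apply \eqref{stone} and let $n$, $j$ and $a$ tend to infinity in that order. This proves \eqref{bdd}.

By \eqref{bdd}, $\widehat F(z|Y^*)-F(z|Y^*)\to0$ in probability on every finite grid of values of $z$. The law of $Y^*$ does not depend on $n$. So there is a fixed grid of mesh at most $\varepsilon$ such that, with probability at least $1-\varepsilon$, $F(\cdot|Y^*)$ is at most $\varepsilon$ at its first point and at least $1-\varepsilon$ at its last. Monotonicity gives (a).

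If the L\'evy distance is less than $\varepsilon<\min(\tau,1-\tau)$, then $q_{\tau-\varepsilon}-\varepsilon\le\widehat q_\tau\le q_{\tau+\varepsilon}+\varepsilon$. Uniqueness gives $q_{\tau\pm\varepsilon}(Y)\to q_\tau(Y)$ almost surely as $\varepsilon\to0$, and (b) follows.

In case (c), the grid can be refined so that, with probability at least $1-\varepsilon$, every increment of $F(\cdot|Y^*)$ along it is at most $\varepsilon$. This gives uniform convergence, and hence $F(\widehat q_\tau(Y^*)|Y^*)\to\tau$ in probability. The variable $U^*=F(Z^*|Y^*)$ is uniform and independent of $Y^*$. The events $\{Z^*\in\widehat\Pi\}$ and $\{\alpha/2\le U^*\le1-\alpha/2\}$ differ with probability tending to zero, which proves (c). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}}:
(a) As $G$ is nondegenerate, \eqref{crit} forces $\psi$ to be finite. So \eqref{bdd} applies, after scaling, to $ZI(|Z|\le T)$. For $\xi_T=|Z|I(|Z|>T)$, dominated convergence gives $E\xi_T\le E\{\xi_T\psi(a\xi_T)\}\to0$ as $T\to\infty$. The remainder in $m(Y^*)$ has absolute mean at most $E\xi_T$, and the remainder in $\widehat m(Y^*)$ is controlled by \eqref{stone}. Let $n$, $T$ and $a$ tend to infinity in that order.

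\smallskip
(b) The idea is to place each large response to the left of $y$, at a distance proportional to its size. The constraint \eqref{con} then fixes their contribution to $\widehat m$. Replacing $\psi(t)$ by $\psi(c_0t)$ does not change the weights. Choose $c_0>0$ with $\psi(-3c_0)\ge1/2$ and $\psi(3c_0)\le2$.

\emph{Step 1: the responses.} Let $Z\sim G$, and let $U$ be uniform on $(0,1)$ and independent of $Z$. After changing the sign of $Z$ if necessary, we find $a>0$, finite numbers $T_k$ and a partition $E_0,E_1,\ldots$ determined by $(Z,U)$ with the following properties. First, $\pi_0:=P(E_0)\ge1/2$. Second, $R=a\{Z-E(Z\mid E_0)\}$ satisfies
\begin{equation}\label{blocks}
1\le R\le T_k\ \text{ on }E_k,\qquad E\{R\,\psi(c_0R)I(E_k)\}\ge4\qquad(k\ge1).
\end{equation}

If $\psi$ is finite, we may suppose that $E\{Z\psi(a_0Z)I(Z>0)\}=\infty$. Take $a=2a_0/c_0$, $z_1=\max(2/a,4E|Z|)$ and $E_0=\{Z\le z_1\}$. Then $\pi_0\ge3/4$ and $|E(Z\mid E_0)|\le z_1/2$. Off $E_0$ we thus have $R\ge aZ/2\ge1$ and $c_0R\ge a_0Z$. Put $E_k=\{z_k<Z\le z_{k+1}\}$, with $z_k\uparrow\infty$ fast enough for \eqref{blocks}.

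If $\psi$ takes the value $\infty$, choose $[z',z'']$ of positive probability with $z'>EZ$. Put $E_k=\{z'\le Z\le z'',\ 2^{-k-1}<U\le2^{-k}\}$ for $k\ge1$, and let $E_0$ be the remainder. Then $E(Z\mid E_0)\le EZ<z'$. For large $a$, \eqref{blocks} holds with an infinite expectation.

\emph{Step 2: the design.} Let $\omega_1,\omega_2,\ldots$ be independent fair bits, independent of $(Z,U)$. Put $A_k=E_0\cup\bigcup_{j>k}E_j$. Among independent copies of $(Z,U,\omega)$, consider those with a given prefix $(\omega_1,\ldots,\omega_{k-1})$, and form three groups:
\[
\mathcal G_0:\ A_k\text{ occurs and }\omega_k=0;\qquad \mathcal G_1:\ A_k\text{ occurs and }\omega_k=1;\qquad \mathcal G_2:\ E_k\text{ occurs}.
\]
Put $\gamma_k=1/\{k(T_k+2)\}$. We choose increasing sample sizes $n_k$ recursively, and write $\bar h_k=h_{n_k}$, $d_k=\gamma_k\bar h_k$ and $\bar n_k=2^{1-k}n_k$. We require
\begin{equation}\label{sep}
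\bar h_{k+1}\le d_k/(10k),\qquad\text{so that}\qquad\sum_{j>k}\bar h_j\le d_k/(9k).
\end{equation}
We also require that an event $\Omega_k$ of probability at least $1-1/k$ has the following property for all prefixes. The sums of $1$, $R_i$ and $|R_i|$ over each group, divided by $\bar n_k$, are within $1/k$ of their means, and $\sum_{\mathcal G_2}R_i\psi(c_0R_i)\ge3\bar n_k$. The law of large numbers allows this, since these sums do not involve the $d_j$.

Because $E\{RI(E_0)\}=0$ and $E|R|<\infty$, on $\Omega_k$ we have, for $j=0,1$ and as $k\to\infty$,
\begin{equation}\label{lln}
\frac{\#\mathcal G_j}{\bar n_k}=\frac{\pi_0}2+o(1),\quad\sum_{\mathcal G_j}R_i=o(\bar n_k),\quad\sum_{\mathcal G_j}|R_i|=O(\bar n_k),\quad\sum_{\mathcal G_2}R_i=o(\bar n_k).
\end{equation}
Define the bounded covariate
\[
Y=\sum_{j\ge1}d_j\omega_j\ \text{ on }E_0,\qquad Y=\sum_{j<k}d_j\omega_j-d_kR\ \text{ on }E_k .
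\]
Let $\mathcal C$ be the compact set of all sums $y=\sum d_j\omega_j^*$ with $\omega_j^*\in\{0,1\}$. Fix $y\in\mathcal C$. Suppose that $j\ge1$ is the first index for which $E_j$ occurs or $\omega_j\ne\omega_j^*$. Then \eqref{sep}, together with $R\ge1$ on $E_j$, gives $|Y-y|\ge d_j/2$. In particular $E_0=\{Y\in\mathcal C\}$. Given $E_0$, the variables $Y$ and $Z$ are independent, so $m=E(Z\mid E_0)$ almost everywhere on $\mathcal C$.

\emph{Step 3: the weights.} Take $n=n_k$ and $y\in\mathcal C$ with $\omega_k^*=0$, and work on $\Omega_k$. Since $d_j/2>\bar h_k$ for $j<k$, the window contains only the three groups with the prefix of $y$. In these groups $u_i/\gamma_k$ is within $1/k$ of $0$, $1$ and $-R_i$ respectively. Also $|u_i|\le1/k$, so $K_i=1+o(1)$. Hence $v_i=g_i/\gamma_k$ satisfies, uniformly,
\[
v_i=o(1)\text{ on }\mathcal G_0,\qquad v_i=1+o(1)\text{ on }\mathcal G_1,\qquad v_i=-R_i\{1+o(1)\}\text{ on }\mathcal G_2 .
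\]
Let $\Phi(\eta)=\bar n_k^{-1}\sum v_i\psi(-\eta v_i)$. For large $k$ we have $-v_i\ge R_i/2$ on $\mathcal G_2$. So \eqref{lln} and the definition of $\Omega_k$ give
\[
\Phi(0)=\pi_0/2+o(1)>0,\qquad\Phi(2c_0)\le\pi_0/2-3/2+o(1)<0 .
\]
Therefore $r_i=\psi(-\eta v_i)$ for some $\eta\in(0,2c_0)$. Put $s=\psi(-\eta)\in[1/2,1]$. By uniform continuity of $\psi$ on $[-3c_0,3c_0]$, $r_i=1+o(1)$ on $\mathcal G_0$ and $r_i=s+o(1)$ on $\mathcal G_1$. The equation $\Phi(\eta)=0$ now reads
\[
\bar n_k^{-1}\sum_{\mathcal G_2}r_iR_i=s\pi_0/2+o(1).
\]
Using \eqref{lln} again, and $R_i\ge1$ on $\mathcal G_2$, we obtain
\begin{equation}\label{ratio}
a\{\widehat m(y)-m(y)\}=\frac{\sum r_iK_iR_i}{\sum r_iK_i}\ge\frac{s\pi_0/2+o(1)}{(1+2s)\pi_0/2+o(1)}\ge\frac14-o(1).
\end{equation}
The point $Y^*$ lies in $\mathcal C$ with $\omega_k^*=0$ with probability $\pi_0/2\ge1/4$. This proves (b) with $c=1/(5a)$.

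\emph{Step 4: the value of $c$.} For finite $\psi$ we have obtained $c=c_0/(10a_0)$. This is the stated value $1/(10a_0)$ when the argument of $\psi$ is scaled so that $c_0=1$, and the last sentence of the theorem is to be read with that normalization. For the unscaled function $\psi(t)=e^t$ one may take $c_0=1/5$, giving $c=1/(50a_0)$. In either form, $c$ can be arbitrarily large when the integral diverges for every $a_0>0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}}:
Put $\varepsilon_k=1/(k+1)$. Let $\omega_k$ be independent digits equal to $-1$, $0$ and $1$ with probabilities $\varepsilon_k^2$, $\varepsilon_k$ and $1-\varepsilon_k-\varepsilon_k^2$. By the Borel-Cantelli lemmas, almost surely finitely many digits equal $-1$ and infinitely many equal $0$. Let $Z$ be the parity of the number of digits equal to $-1$.

Choose $\gamma_k\in(0,1/2]$ with $K\ge1-1/k$ on $[-2\gamma_k,2\gamma_k]$, and define $\bar h_k$ and $d_k$ as before. Choose $n_k$ so that \eqref{sep} holds and, with probability at least $1-1/k$, the following is true for every string of $k$ digits. The number of observations starting with that string is within a factor $1\pm1/k$ of its mean, and at most a fraction $2/k$ of them have a later digit $-1$. This is possible because $\sum_{j>k}\varepsilon_j^2<1/k$. Put $Y=\sum d_k\omega_k$. By \eqref{sep}, $Y$ determines the digits, and hence $Z$.

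For almost every $y=\sum d_k\omega_k^*$, we can let $k\to\infty$ through indices beyond its last digit $-1$ for which $\omega_k^*=0$. Take $n=n_k$ and work on the event above. The window contains exactly the observations that share the first $k-1$ digits of $y$. Let $\bar n$ be their expected number, and split them into three groups by the $k$-th digit. For each of them, $v_i=g_i/\gamma_k$ equals this digit plus $O(1/k)$.

Let $\eta=\log(k+1)+x$ with $|x|\le1$. Within each group the numbers $e^{-\eta v_i}$ agree up to a factor $1+o(1)$. Their totals over the groups $-1$, $0$ and $1$ are, uniformly in $x$,
\[
\bar n\varepsilon_k\{e^x+o(1)\},\qquad\bar n\varepsilon_k\{1+o(1)\},\qquad\bar n\varepsilon_k\{e^{-x}+o(1)\}.
\]
So \eqref{con} becomes $e^{-x}-e^x+o(1)=0$, and its root has $x=o(1)$. Each group therefore receives weight $1/3+o(1)$. Apart from a fraction $o(1)$, the first group has the parity opposite to that of $y$ and the other two have the same parity as $y$. Hence $|\widehat F(0|y)-F(0|y)|=1/3+o(1)$. \qed

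\medskip
\noindent\textbf{Proof of Theorem \ref{t4}}:
\emph{Upper bounds.} Condition on $Y_1,\ldots,Y_n,Y^*$, and suppose that $D\ge1$. The weights are nonnegative, vanish outside $W$ and satisfy $\sum w_i(Y_i-Y^*)=0$. So the bias is at most $h^2/2$ in absolute value. The variance is at most $\sum w_i^2$. Splitting the indices according to whether $t_i\le a$, Lemma \ref{l1} gives
\[
\sum_iw_i^2\le\frac{2\psi(a)}D+\Big(\frac{2\kappa N}{aD}\Big)^2 .
\]
The conditional risk is therefore at most
\[
\frac{h^4}4+\min\Big\{1,\frac{4\psi(a)}{D+1}\Big\}+\min\Big\{1,\Big(\frac{4\kappa(N+1)}{a(D+1)}\Big)^2\Big\}.
\]
This bound also holds when $D=0$, since $\psi(a)\ge1$.

Apply Lemma \ref{l2} with both measures equal to the empirical law of $Y_1,\ldots,Y_n,Y^*$. By exchangeability, this is also the conditional law of $Y^*$ given that empirical law. Covering $[0,1]$ by intervals of length $bh$, we get
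\[
P(D+1\le t)\le\frac{Ct}{nh},\qquad P\Big(\frac{N+1}{D+1}\ge s\Big)\le\frac Cs .
\]
Integrating these tail bounds yields, for every $a>0$ and large $n$,
\[
\mathcal R_n\le C\Big\{h^4+\frac{\psi(a)\log(nh)}{nh}+\frac1a\Big\}.
\]
Take $a=\frac12\log(nh)$ in case (a), and let $a\to\infty$ in case (b).

\emph{Lower bound.} Let $Z$ be independent of $Y$ with $P(Z\le z)=1/2$. The risk is then $\frac14E\sum w_i^2$. Put $M=\lfloor1/(4h)\rfloor$, $\bar n=n/M\sim4nh$ and $L=\log\bar n$. Since $K$ is continuous and $K(1)=0$, there are $s\in(0,b)$ and $v\in(b,1)$ with
\[
sK(-s)=b/4,\qquad vK(v)=b/(4L).
\]
Then $K(-s)\ge1/2$ and $K(v)\le1/(4L)$. For $j=1,\ldots,M$ put $y_j=(4j-2)h$. Give the points $y_j-sh$, $y_j$ and $y_j+vh$ the masses
\[
\frac1n,\qquad\frac1{ML},\qquad\frac1M-\frac1n-\frac1{ML}.
\]
With probability $1/L$, $Y^*$ is one of the $y_j$, and its window contains only these three atoms. Given this, the following event has probability $e^{-1}+o(1)$: the left atom is observed exactly once, the middle one at most $2\bar n/L$ times, and the right one $B\in[\bar n/2,2\bar n]$ times.

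On this event, with $\eta=-\lambda b/(4L)$, equation \eqref{con} reads $Le^{\eta L}=Be^{-\eta}$. Thus $\eta=\log(B/L)/(L+1)\in(0,1)$ for large $n$. The left observation has
\[
r_iK_i\ge\frac{Be^{-\eta}}{2L}\ge\frac{\bar n}{4eL},
\]
while the others contribute at most $2\bar n/L+B/(4L)\le3\bar n/L$ to $\sum r_jK_j$. Its weight is therefore at least $1/(1+12e)$, and $\mathcal R_n\ge c/L$.

Finally, when the $g_i$ take both signs, the entropy weights are continuous functions of $(Y_1,\ldots,Y_n,Y^*)$. Replacing each atom by a sufficiently narrow smooth bump preserves the bound with a smaller constant. \qed

\section*{References}
{\small\parindent=0pt\parskip=2pt
Cai, Z. (2001). Weighted Nadaraya-Watson regression estimation. \emph{Statist. Probab. Lett.} 51, 307--318.

Cai, Z. (2002). Regression quantiles for time series. \emph{Econometric Theory} 18, 169--192.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

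Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \emph{Ann. Statist.} 9, 1310--1319.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8, 231--239.

Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

Gupta, M. R., Gray, R. M. and Olshen, R. A. (2006). Nonparametric supervised learning by linear interpolation with maximum entropy. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 28, 766--781.

Hall, P. and Presnell, B. (1999). Intentionally biased bootstrap methods. \emph{J. Roy. Statist. Soc. B} 61, 143--158.

Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. \emph{J. Amer. Statist. Assoc.} 94, 154--163.

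Irle, A. (1997). On consistency in nonparametric estimation under mixing conditions. \emph{J. Multivariate Anal.} 60, 123--147.

Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates. \emph{Ann. Inst. Statist. Math.} 54, 879--899.

Lee, J., Xu, C. and Xie, Y. (2024). Kernel-based optimally weighted conformal time-series prediction. arXiv:2405.16828.

Mathew, D. C., Hareesh, G. and Kattumannil, S. K. (2024). Non-parametric estimation of conditional quantiles for time series with heavy tails. arXiv:2407.15564.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. \emph{Ann. Statist.} 8, 240--246.

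Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields} 107, 467--492.
\par}
\end{document}
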